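# Selective Regression via Testing: a Sharp Threshold for Finite-Sample Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression method can decide when to abstain by testing whether the conditional variance exceeds the cost of abstention. Noskov, Fishkov and Panov (2023) calibrate such a test with the normal limit of the Nadaraya–Watson variance estimator. We ask for which significance levels $\beta$ the normal critical value is valid in finite samples. With Gaussian noise and a standard error computed from the weights, it is valid for all sample sizes, designs, kernels and regression functions if and only if $\beta\le\Phi(-\sqrt{5/2})=0.0569\ldots$ Thus the 5% test is always valid and the 6% test is not. The proof rests on a new comparison inequality: beyond one standard deviation, the lower tail of a positive Gaussian quadratic form is at most its Welch–Satterthwaite approximation. One standard deviation is the best possible cutoff.

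**Keywords:** selective regression, hypothesis testing, Gaussian quadratic forms, Satterthwaite approximation

## 1. Introduction

A predictor with a reject option should answer only where its error is small. For regression with squared loss, this means certifying that the noise variance at the query point is below a given cost. The certificate matters most where training points are scarce, and there a central limit theorem offers the least assurance. In this work, we determine when a certificate derived from the central limit theorem is nevertheless correct.

**Related Works.** The fixed-cost model of abstention goes back to Chow (1970). Zaoui et al. (2020) analyzed a plugin rule for regression. Noskov et al. (2023) replaced it with a one-sided variance test, whose level is justified asymptotically through the results of Fan and Yao (1998). Their nonasymptotic bounds give rates for the risk but do not bound the size of the test by $\beta$. The minimax theory of variance estimation (Wang et al., 2008; Shen et al., 2020) also concerns rates.

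Given the design, the variance estimator is a Gaussian quadratic form. For a positive form in centered variables, the probability of falling $z$ standard deviations below the mean is at most $e^{-z^2/2}$ (Laurent and Massart, 2000). The results of Pinelis (2016), combined with infinite divisibility, give the closed-form bound $\frac{e^2}{2}\Phi(-z)$. At the 5% normal quantile these bounds equal $0.26$ and $0.18$. In practice one often uses the scaled chi-square law with the same two moments (Welch, 1938; Satterthwaite, 1946). Bailly et al. (2026) bound the magnitude of the resulting error. We determine its sign in the lower tail.

The work closest in method compares weighted gamma sums by differentiating a Laplace transform along a path of weights. Sums with equal means are treated by Bock et al. (1987), Székely and Bakirov (2003), and Roosta-Khorasani and Székely (2015). Hallman (2024) compares centered sums with equal variances in a tail region defined by inflection points of certain densities, and leaves the location of that region as a conjecture. We borrow the interpolation idea from these papers. Our path preserves both moments, and we find the sharp cutoff for it. A threshold on the significance level of a similar kind is known for Student's test under unequal variances (Bakirov and Székely, 2006).

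**Setup.** We consider heteroskedastic regression with Gaussian noise and test $\sigma^2(\mathbf x)\ge\lambda$ at a fixed point $\mathbf x$. Nothing is assumed about the regression function or the distribution of covariates. The guarantees hold conditionally on the design, so they also cover boundary points and points far from the training data.

Our **contributions** are as follows.

- We show that the normal calibration is valid in every finite sample exactly when $z_{1-\beta}^2\ge5/2$. For a local fit with $r$ parameters, the condition becomes $z_{1-\beta}^2\ge1+3r/2$.
- We prove that, among all sums of independent gamma variables with a given mean and variance, a single gamma variable has the largest lower tail beyond one standard deviation.
- We derive a pointwise excess risk bound with explicit constants, and a chi-square calibration that accepts more often at the same guaranteed level.

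Section 2 describes the model and Section 3 the abstention rule. Section 4 states the results, Section 5 gives numerical values, and Section 6 concludes. Complete proofs are in the appendices.

## 2. The Abstention Problem

We use the model of Noskov et al. (2023).

**Model 1.** Given $X_1,\dots,X_n\in\mathbb R^d$, the labels $Y_i\sim\mathcal N(f(X_i),\sigma^2(X_i))$ are independent.

Probabilities and expectations are conditional on the design unless stated otherwise. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z_{1-\beta}=\Phi^{-1}(1-\beta)$ for $\beta\in(0,1/2]$. For real $\nu>0$, $\chi^2_\nu$ is a gamma variable with shape $\nu/2$ and scale $2$, and $q_\beta(\nu)$ is its $\beta$-quantile.

Abstaining at $\mathbf x$ costs $\lambda>0$. Accepting a prediction $\hat f(\mathbf x)$ costs its mean squared error, $\sigma^2(\mathbf x)+(\hat f(\mathbf x)-f(\mathbf x))^2$. The excess risk $\mathcal E_\lambda(\mathbf x)$ is the incurred cost minus $\min\{\lambda,\sigma^2(\mathbf x)\}$. Abstention is therefore optimal under

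$$H_0:\ \sigma^2(\mathbf x)\ge\lambda .$$

Throughout, "accept" refers to the prediction. A rule has *level* $\beta$ if it accepts with probability at most $\beta$ whenever $H_0$ holds.

## 3. Abstention with a Finite-Sample Level

### 3.1. Calibration of the Test

Let $\omega_1,\dots,\omega_n\ge0$ sum to one. The weights may depend on the design and on independent data, but not on the labels. The main example is $\omega_i\propto K((\mathbf x-X_i)/h)$ for a kernel $K\ge0$ with integral one. If all kernel values vanish, we abstain. Put

$$\hat f(\mathbf x)=\sum_i\omega_iY_i,\qquad \hat\sigma^2(\mathbf x)=\sum_i\omega_i\big(Y_i-\hat f(\mathbf x)\big)^2,\qquad k=\Big(\sum_i\omega_i^2\Big)^{-1}.$$

The normal approximation suggests accepting when

$$\hat\sigma^2(\mathbf x)\le\lambda\Big(1-z_{1-\beta}\sqrt{2/k}\Big).\tag{1}$$

Noskov et al. (2023) use (1) with $nh^d\hat p_n(\mathbf x)/\|K\|_2^2$ in place of $k$, where $\hat p_n$ is the kernel density estimator. For the box kernel both quantities equal the number of points in the window, so the criteria coincide.

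For other kernels the two quantities are asymptotically equivalent, but theirs cannot give a guarantee for every design. If all $n$ points have the same kernel value and this value exceeds $\|K\|_2^2$, it overstates the sample size by a constant factor. We therefore work with $k$.

### 3.2. The Resulting Algorithm

To test a hypothesis about $\sigma^2(\mathbf x)$, we must relate it to the variances at the design points. A one-sided condition is enough.

**Assumption 1.** For known $L,H\ge0$, there is a vector $\mathbf a$ with $\|\mathbf a\|\le L$ such that

$$\sigma^2(X_i)\ge\sigma^2(\mathbf x)+\langle\mathbf a,X_i-\mathbf x\rangle-\tfrac H2\|X_i-\mathbf x\|^2\quad\text{whenever }\omega_i>0 .$$

This holds if $\sigma^2$ is $L$-Lipschitz with Hessian bounded by $H$, as assumed by Noskov et al. (2023). Define a bias bound and a standard error by

$$B=L\Big\|\sum_i\omega_i(X_i-\mathbf x)\Big\|+\frac H2\sum_i\omega_i\|X_i-\mathbf x\|^2,\qquad \tau^2(\ell)=2\sum_i\omega_i^2\big(\ell+L\|X_i-\mathbf x\|\big)^2 .$$

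> **Algorithm 1.** Compute $\hat\sigma^2(\mathbf x)$, $B$ and $\tau(\lambda)$. Accept $\hat f(\mathbf x)$ if
> $$\hat\sigma^2(\mathbf x)\le\lambda-B-z_{1-\beta}\,\tau(\lambda),$$
> and abstain otherwise.

For $L=H=0$ this is (1). In general, the corrections do not change the rule to first order under undersmoothing. Indeed, take the kernel and density assumptions of Noskov et al. (2023), an interior point with density $p(\mathbf x)>0$, and let $h\to0$ and $nh^d\to\infty$. Chebyshev's inequality gives

$$\tau(\lambda)=(1+o_P(1))\,\lambda\|K\|_2\sqrt{2/(nh^dp(\mathbf x))},\qquad B=O_P\big(h^2+h(nh^d)^{-1/2}\big).$$

Hence $B$ is negligible relative to $\tau(\lambda)$ when $nh^{d+4}\to0$.

## 4. Theoretical Guarantees

Let $\beta^*=\Phi(-\sqrt{5/2})=0.0569\ldots$

**Theorem 1.**

- *Let $\beta\le\beta^*$ and let Assumption 1 hold. Then Algorithm 1 has level $\beta$ for every $n$, every design, all weights and every function $f$.*
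- *Let $\beta^*<\beta\le1/2$. Take the box kernel, $L=H=0$, a constant $f$ and $\sigma^2\equiv\lambda$. Then, as $k\to\infty$,*
$$\mathbb P(\text{accept})=\beta+\frac{\sqrt2\,\varphi(z_{1-\beta})}{3\sqrt k}\Big(\frac52-z_{1-\beta}^2\Big)+o(k^{-1/2}),$$
*which exceeds $\beta$ for all large $k$. For an i.i.d. design, the unconditional acceptance probability also exceeds $\beta$ once the expected number of points in the window is large enough.*

The constant $5/2$ balances two effects of order $k^{-1/2}$. Fitting the mean biases $\hat\sigma^2$ downward, which makes acceptance more likely. Right skewness thins the lower tail beyond one standard deviation, which makes it less likely. The theorem says that once skewness wins for large samples with equal weights, it wins for all samples and all weights.

The same argument bounds the risk wherever abstention is optimal.

**Corollary 2.** *Let $\beta\le\beta^*$, let Assumption 1 hold, and let $\Delta=\sigma^2(\mathbf x)-\lambda\ge0$. Then Algorithm 1 accepts with probability at most*

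$$\mathbf P=\Phi\left(-\max\Big\{z_{1-\beta},\ \frac{\Delta+z_{1-\beta}\,\tau(\lambda)}{\tau(\lambda+\Delta)}\Big\}\right),$$

*and*

$$\mathbb E\,\mathcal E_\lambda(\mathbf x)\le\mathbf P\cdot\Big[\Delta+2\Big(\sum_i\omega_if(X_i)-f(\mathbf x)\Big)^2+4\log\frac e{\mathbf P}\,\sum_i\omega_i^2\sigma^2(X_i)\Big].$$

No lower bound on the density or on the distance to the boundary is needed. The bound $\mathbf P$ is asymptotically attained. Take equal weights, $L=H=0$, constant $f$ and $\sigma^2$, and $\Delta=c\lambda\sqrt{2/k}$. Then both $\mathbf P$ and the acceptance probability tend to $\Phi(-z_{1-\beta}-c)$.

Our main tool does not involve regression. A *gamma sum* is a finite sum of independent gamma variables with arbitrary positive shapes and scales. Every nonzero positive semidefinite quadratic form in a standard Gaussian vector is a gamma sum.

**Theorem 3.** *Let $Q$ be a gamma sum with mean $\mu$ and variance $\varsigma^2$, and let $\nu=2\mu^2/\varsigma^2$. For every $z\ge1$,*

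$$\mathbb P(Q\le\mu-z\varsigma)\ \le\ \mathbb P\big(\chi^2_\nu\le\nu-z\sqrt{2\nu}\big)\ \le\ \Phi(-z),\tag{2}$$

*and the middle term is nondecreasing in $\nu$. For every $z\in[0,1)$, each inequality in (2) fails for some Gaussian quadratic form.*

The middle term is exactly the Welch–Satterthwaite approximation. Since $\mathbb P(\chi^2_3\le3-\sqrt6)=0.0923\ldots$, its monotonicity in $\nu$ gives

$$q_\beta(\nu)\le\nu-\sqrt{2\nu}\qquad\text{for }\nu\ge3,\ \beta\le0.092.\tag{3}$$

In this range, and with $\nu$ known, Satterthwaite's upper confidence limit $\nu Q/q_\beta(\nu)$ therefore covers $\mu$ with probability at least $1-\beta$.

Next we allow a fitted mean and unequal variances. Discard the observations with zero weight. For a subspace $\mathcal V\subset\mathbb R^n$ of dimension $r\ge1$, let

$$\hat\sigma^2_{\mathcal V}=\min_{\mathbf m\in\mathcal V}\sum_i\omega_i(Y_i-m_i)^2 .$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{diag}(\sqrt{\omega_i})\,\mathcal V$, and put $z_r=\sqrt{1+3r/2}$. The Nadaraya–Watson estimator corresponds to constant vectors, with $r=1$ and $\Pi_{ii}=\omega_i$. Larger subspaces give local polynomial fits.

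**Theorem 4.** *Let $0\le v_i\le\sigma^2(X_i)$ be numbers with $U=\sum_i\omega_iv_i>0$. Let*

$$V\ge\max\Big\{\sum_i\omega_i^2v_i^2,\ \frac Ur\sum_i\Pi_{ii}\,\omega_iv_i\Big\},\qquad\kappa=U^2/V .$$

*The following hold for every $f$.*

*(i) If $\nu=\kappa-r>2$ and $t\le\nu-\sqrt{2\nu}$, then $\mathbb P(\kappa\hat\sigma^2_{\mathcal V}/U\le t)\le\mathbb P(\chi^2_\nu\le t)$.*

*(ii) If $z\ge z_r$, then $\mathbb P(\hat\sigma^2_{\mathcal V}\le U-z\sqrt{2V})\le\Phi(-z)$.*

*For every $z\in[0,z_r)$, the inequality in (ii) fails in an example with equal weights and equal variances.*

Table 1 lists the resulting thresholds. Its first row comes from Theorem 3.

| Local fit | $r$ | Smallest valid critical value | Largest valid level |
|---|---|---|---|
| known mean | 0 | $1$ | $0.1587$ |
| Nadaraya–Watson, any $d$ | 1 | $\sqrt{5/2}$ | $0.0569$ |
| linear, $d=1$ | 2 | $2$ | $0.0228$ |
| linear, $d=2$ | 3 | $\sqrt{11/2}$ | $0.0095$ |

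*Table 1: Range of finite-sample validity of the normal calibration. Levels are rounded.*

Part (i) also yields a less conservative rule.

**Corollary 5.** *Let Assumption 1 hold and put $\kappa=2(\lambda-B)^2/\tau^2(\lambda)$. Consider the rule that accepts when*

$$\lambda>B,\qquad\kappa\ge4,\qquad\hat\sigma^2(\mathbf x)\le(\lambda-B)\,q_\beta(\kappa-1)/\kappa .$$

*It has level $\beta$ for every $\beta\le0.092$. For $\beta\le\beta^*$, it accepts whenever Algorithm 1 does.*

With $k\ge4$ equal weights, $L=H=0$, constant $f$ and $\sigma^2\equiv\lambda$, this rule accepts with probability exactly $\beta$.

### 4.1. Outline of the Proof

Let $g$ be the density of a gamma sum. The key fact is that

$$J(t)=(\mu-t)g(t)\quad\text{increases on }(0,\mu-\varsigma).$$

Equivalently, the zero-bias density of Goldstein and Reinert (1997) is convex there. We prove this by deriving an integral equation for $J'$ with a nonnegative kernel and the forcing term $((\mu-t)^2-\varsigma^2)g(t)$.

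We then let the summand with the largest scale absorb the others one at a time, keeping the mean and variance fixed. Along this path, the derivative of the distribution function is the convolution of $J'$ with a measure on $[0,\infty)$. The measure is positive because the absorbing summand has the largest scale. This gives Theorem 3.

For Theorem 4, Anderson's inequality removes $f$, and a trace computation shows that fitting $r$ parameters costs at most $r$ degrees of freedom. What remains is an inequality for a single chi-square variable.

## 5. Numerical Illustration

In the setting of the second part of Theorem 1, the size of the test is $\mathbb P(\chi^2_{k-1}\le k-z_{1-\beta}\sqrt{2k})$. Table 2 shows its values on the two sides of $\beta^*$.

| Nominal level | $k=11$ | $k=21$ | $k=101$ |
|---|---|---|---|
| $0.05$ | $0.026$ | $0.038$ | $0.047$ |
| $0.10$ | $0.108$ | $0.110$ | $0.106$ |

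*Table 2: Size of the test (1) with the box kernel.*

To illustrate Theorem 3, let $Q$ be the sum of independent exponential variables with means $1$ and $1/2$, so that $\nu=3.6$. At $z=1$, the three terms of (2) are $0.101$, $0.110$ and $0.159$.

## 6. Conclusion

The normal calibration of the variance test is valid in all finite samples precisely for $\beta\le\Phi(-\sqrt{5/2})$. This range includes the level $0.05$ that Noskov et al. (2023) use by default. The reason is an extremal property of the gamma distribution, which also makes the Welch–Satterthwaite approximation a rigorous lower-tail bound. The guarantees for the test require Gaussian noise, known constants in Assumption 1, and weights that do not depend on the labels. In particular, a cross-validated bandwidth must be chosen on separate data.

## Appendix A. Lower Tails of Gamma Sums

### A.1. Notation

After combining summands with equal scales, write $Q=\sum_{j=1}^Nb_jG_j$. Here $b_1>\dots>b_N>0$, and the $G_j$ are independent gamma variables with shapes $\alpha_j$ and unit scale. Then $\mu=\sum_j\alpha_jb_j$ and $\varsigma^2=\sum_j\alpha_jb_j^2$. Let $g$ be the density of $Q$ and set

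$$J(t)=(\mu-t)g(t),\qquad\Lambda(s)=\mathbb Ee^{-sQ}=\prod_j(1+b_js)^{-\alpha_j},\qquad M(s)=\sum_j\frac{\alpha_jb_j^2}{1+b_js}.$$

With $\mathcal L$ denoting the Laplace transform,

$$\mathcal LJ=\mu\Lambda+\Lambda'=sM\Lambda.\tag{4}$$

Call a function of $s$ a *positive transform* if it is the Laplace transform of a finite positive measure on $[0,\infty)$. The functions $(1+bs)^{-1}$ with $b\ge0$ are positive transforms. So are products of positive transforms and their mixtures of finite total mass.

Let $A=\sum_j\alpha_j$, and let $(D_j)$ have the Dirichlet law with parameters $(\alpha_j)$. The convolution integral gives

$$g(t)=t^{A-1}\psi(t),\qquad\psi(t)=\frac{\mathbb E\exp(-t\sum_jD_j/b_j)}{\Gamma(A)\prod_jb_j^{\alpha_j}}.\tag{5}$$

The function $\psi$ is smooth and positive, and both $\psi$ and $\psi'$ decay exponentially. By Cauchy–Schwarz, $A\ge\mu^2/\varsigma^2$.

If $\mu>\varsigma$, then $A>1$. In this case $g(0)=J(0)=0$, the derivatives $g'$ and $J'$ are integrable, and $J'>0$ near zero. Moreover,

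$$\mathcal Lg'=s\Lambda,\qquad\mathcal LJ'=s^2M\Lambda.\tag{6}$$

### A.2. Shape of the Density

**Lemma 6.** *If $\mu>\varsigma$, then $J'>0$ on $(0,\mu-\varsigma)$.*

*Proof.* Consider the rational function

$$C(s)=\frac{\varsigma^2-M(s)}{sM(s)}.$$

On the real line, $M'<0$ away from the poles $-1/b_j$. Hence $M$ has one simple zero between any two consecutive poles. These $N-1$ zeros, denoted $-\vartheta_i<0$, are all its zeros, because its numerator has degree $N-1$.

Since $M(0)=\varsigma^2$, the only poles of $C$ are the points $-\vartheta_i$. Their residues are $c_i=\varsigma^2/(-\vartheta_iM'(-\vartheta_i))>0$. Also $C(\infty)=\varsigma^2/\mu$. Therefore

$$C=\frac{\varsigma^2}\mu+\mathcal LR,\qquad R(t)=\sum_ic_ie^{-\vartheta_it}\ge0 .$$

By the definition of $C$, we have $\varsigma^2s\Lambda=sM\Lambda+C\cdot s^2M\Lambda$. Inverting with (4) and (6), we obtain for all $t>0$

$$\varsigma^2g'=J+\frac{\varsigma^2}\mu J'+R*J'.$$

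Multiply by $\mu-t$ and use $(\mu-t)g'=J'+g$. After rearranging,

$$\frac{\varsigma^2t}{\mu}\,J'(t)=\big((\mu-t)^2-\varsigma^2\big)g(t)+(\mu-t)\int_0^tR(t-u)J'(u)\,du.\tag{7}$$

Recall that $J'>0$ near zero. If $J'$ had a first zero in $(0,\mu-\varsigma)$, the left side of (7) would vanish there while the right side would be positive. ∎

**Lemma 7.** *The function $1/\big((1+b_1s)M(s)\big)$ is a positive transform.*

*Proof.* We have

$$(1+b_1s)M(s)=b_1\mu-T(s),\qquad T(s)=\sum_j\frac{\alpha_jb_j(b_1-b_j)}{1+b_js}.$$

Because $b_1$ is the largest scale, $T$ is a positive transform. Its total mass is $T(0)=b_1\mu-\varsigma^2<b_1\mu$. Expanding $1/(b_1\mu-T)$ as a geometric series proves the claim. ∎

### A.3. Merging Two Summands

**Lemma 8.**

*(a) Let $N\ge2$ and $\mu>\varsigma$. Form $\tilde Q$ from $Q$ by replacing $b_1G_1+b_2G_2$ with one gamma variable of the same mean and variance. Then $\mathbb P(Q\le t)\le\mathbb P(\tilde Q\le t)$ for $t\le\mu-\varsigma$.*

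*(b) Let $G$ and $\tilde G$ be gamma variables with the same variance $\varsigma^2$ and with means $m_1>\varsigma$ and $m_1+m_2$, where $m_2>0$. Then $\mathbb P(G+m_2\le t)\le\mathbb P(\tilde G\le t)$ for $t\le m_1+m_2-\varsigma$.*

*Proof.* (a) Put $m_j=\alpha_jb_j$ and $c=b_2$. For $\theta\in[0,1]$ let

$$m=m_1+\theta m_2,\qquad b=\frac{m_1b_1+\theta m_2c}{m}\in(c,b_1].$$

Form $Q_\theta$ by replacing the first two summands with two independent gamma variables. The first has mean $m$ and scale $b$. The second has mean $(1-\theta)m_2$ and scale $c$. Then $Q_0=Q$ and $Q_1=\tilde Q$ in law. Every $Q_\theta$ has mean $\mu$, variance $\varsigma^2$ and largest scale $b$. We mark its associated functions with the subscript $\theta$, and write $F_\theta$ for its distribution function.

A gamma variable with mean $m$ and scale $b$ has log-Laplace transform $-\int_0^s m(1+bu)^{-1}du$. Since $\partial_\theta m=m_2$ and $m\,\partial_\theta b=-m_2(b-c)$,

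$$\begin{aligned}\partial_\theta\log\Lambda_\theta(s)&=m_2\int_0^s\Big[\frac1{1+cu}-\frac1{1+bu}-\frac{(b-c)u}{(1+bu)^2}\Big]du\\&=m_2(b-c)^2s^3\int_0^1\frac{w^2\,dw}{(1+bws)^2(1+cws)}.\end{aligned}$$

Integrate by parts using

$$\frac{1+bs}{(1+bws)^2}=\frac{\partial}{\partial w}\,\frac{w-1}{1+bws}.\tag{8}$$

The boundary terms vanish, and we get

$$\partial_\theta\log\Lambda_\theta(s)=\frac{s^3\,\Psi_\theta(s)}{1+bs},\qquad\Psi_\theta(s)=m_2(b-c)^2\int_0^1\frac{w(1-w)}{1+bws}\Big[\frac1{1+cws}+\frac1{(1+cws)^2}\Big]dw.$$

The function $\Psi_\theta$ is a positive transform. By Lemma 7, so is $\Psi_\theta/((1+bs)M_\theta)$. Let $\eta_\theta$ be the corresponding measure. Its mass is $m_2(b-c)^2/(3\varsigma^2)$. By (6),

$$\partial_\theta\,\mathcal LF_\theta=\frac{\partial_\theta\Lambda_\theta}{s}=\frac{\Psi_\theta}{(1+bs)M_\theta}\cdot s^2M_\theta\Lambda_\theta=\mathcal L(\eta_\theta*J_\theta').$$

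Along the path, the scales stay in $[b_N,b_1]$. The total shape stays in $[A_-,A_+]$, where $A_-=\mu^2/\varsigma^2>1$ and $A_+=\mu/b_N$. By (5), $|J_\theta'(t)|\le\mathrm{const}\cdot(t^{A_--2}+t^{A_+})$ uniformly in $\theta$. Fubini's theorem and uniqueness of Laplace transforms now give

$$F_1(t)-F_0(t)=\int_0^1(\eta_\theta*J'_\theta)(t)\,d\theta\quad\text{for almost all }t>0.$$

By Lemma 6, the right side is nonnegative for $t<\mu-\varsigma$. Continuity of $F_0$ and $F_1$ finishes the proof.

(b) Use the same path with $b_1=\varsigma^2/m_1$ and $c=0$. The second summand is now the constant $(1-\theta)m_2$, and the formula for $\partial_\theta\log\Lambda_\theta$ is unchanged. Let $M_\theta$ and $J_\theta$ refer to the gamma summand alone, whose mean satisfies $m\ge m_1>\varsigma$. Its shape and scale stay in compact subsets of $(1,\infty)$ and $(0,\infty)$.

The constant multiplies the Laplace transform by $e^{-(1-\theta)m_2s}$, so it shifts $J'_\theta$ to the right by $(1-\theta)m_2$. By Lemma 6, the shifted function is nonnegative to the left of $m-\varsigma+(1-\theta)m_2=m_1+m_2-\varsigma$. The rest of the argument is as in (a). ∎

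### A.4. Proof of Theorem 3

If $\mu\le\varsigma$, the first two terms of (2) vanish. Otherwise, apply Lemma 8(a) $N-1$ times. The result is a single gamma variable with mean $\mu$ and variance $\varsigma^2$, that is, $\mu\chi^2_\nu/\nu$. This proves the first inequality.

Lemma 8(b) with $t=m_1+m_2-z\varsigma$ shows that the middle term is nondecreasing for $\nu>2$. It vanishes for $\nu\le2$. By the central limit theorem it tends to $\Phi(-z)$ as $\nu\to\infty$, which proves the second inequality.

For sharpness we use the Edgeworth expansion (Feller, 1971, Section XVI.4, Theorem 1). For integers $j\to\infty$ it states that, uniformly in $y$,

$$\mathbb P\big(\chi^2_j\le j+y\sqrt{2j}\big)=\Phi(y)+\frac{\sqrt2}{3\sqrt j}(1-y^2)\varphi(y)+o(j^{-1/2}).$$

Fix $z$ and an integer $r\ge0$. Take $j=k-r$ and $y=(r-z\sqrt{2k})/\sqrt{2j}=-z+r/\sqrt{2k}+O(1/k)$. Then

$$\mathbb P\big(\chi^2_{k-r}\le k-z\sqrt{2k}\big)=\Phi(-z)+\frac{\sqrt2\,\varphi(z)}{3\sqrt k}\Big(1+\frac{3r}2-z^2\Big)+o(k^{-1/2}).\tag{9}$$

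Let $0\le z<1$, and let $p_k$ be the left side of (9) with $r=0$. For large $k$ we have $p_k>p_{4k}>\Phi(-z)$. So the second inequality in (2) fails for $Q=\chi^2_k$.

For the first inequality, take $Q=\chi^2_k+k\chi^2_j/j$ with independent summands, and let $j\to\infty$. Then $\mu=2k$, $\varsigma^2\to2k$ and $\nu\to4k$. The first term of (2) tends to $p_k$ and the second to $p_{4k}$, so the inequality fails for large $j$. ∎

## Appendix B. Proofs for the Variance Test

### B.1. Two Chi-Square Inequalities

The first lemma is elementary, and we include a proof for completeness.

**Lemma 9.** *For $t\le1$, the probability $\mathbb P(\chi^2_\nu/\nu\le t)$ is nonincreasing in $\nu$.*

*Proof.* The variable $\chi^2_\nu/\nu$ has mean one and scale $b=2/\nu$. By (8),

$$\partial_b\log\Lambda_b(s)=s^2\int_0^1\frac{w\,dw}{(1+bws)^2}=\frac{s^2}{1+bs}\int_0^1\frac{1-w}{1+bws}\,dw.$$

By (4), $\mathcal LJ_b=bs\Lambda_b/(1+bs)$. Hence $\partial_b\Lambda_b/s=\mathcal L(\eta_b*J_b)$ for a positive measure $\eta_b$ of mass $1/(2b)$. We have $\|J_b\|_1\le2$ and $J_b\ge0$ on $(0,1)$. Integrating in $b$ as in Lemma 8 shows that the distribution function at $t\le1$ is nondecreasing in $b$. ∎

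**Lemma 10.** *For $r\ge1$, real $\kappa>r$ and $z\ge z_r$,*

$$\mathbb P\big(\chi^2_{\kappa-r}\le\kappa-z\sqrt{2\kappa}\big)\le\Phi(-z).$$

*Proof.* Put $a=\kappa/2$ and $\delta=a-z_r^2/3$. The event is $\{G\le a-z\sqrt a\}$, where $G$ has unit scale and shape $a-r/2=\delta+1/3$. We may assume $a>z^2$, since otherwise the probability is zero. Then

$$z_r^2/\delta<3/2,\qquad a/\delta<3/2,\qquad\delta>5/3.$$

We use the cube-root transformation of Wilson and Hilferty (1931), with the centering and Gaussian envelope of Marsaglia and Tsang (2000). Define $W$ by $G=\delta\big(1-W/(3\sqrt\delta)\big)^3$. For $u=w/(3\sqrt\delta)\in[0,1)$, the density of $W$ at $w$ is

$$c_\delta\exp\big\{\delta[3\log(1-u)+1-(1-u)^3]\big\}\le c_\delta\,e^{-w^2/2},\qquad c_\delta=\frac{\delta^{\delta-1/6}e^{-\delta}}{\Gamma(\delta+1/3)}.$$

The inequality follows from $\log(1-u)\le-u-u^2/2-u^3/3$. The bounds $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}e^{-y}$ and $\log(1+y)\ge2y/(2+y)$, valid for $y>0$, give

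$$\log(\sqrt{2\pi}\,c_\delta)\le\frac13-\Big(\delta-\frac16\Big)\log\Big(1+\frac1{3\delta}\Big)\le\frac1{9\delta}.$$

For $y\in[z_r,\sqrt a)$ we have $0<a-y\sqrt a<\delta$. Therefore the function

$$w(y)=3\sqrt\delta\,\Big[1-\Big(\frac{a-y\sqrt a}\delta\Big)^{1/3}\Big]$$

is positive on this interval, and $w'(y)=\sqrt{a/\delta}\,\big((a-y\sqrt a)/\delta\big)^{-2/3}\ge1$. The density bound yields

$$\mathbb P(G\le a-z\sqrt a)=\mathbb P(W\ge w(z))\le e^{1/(9\delta)}\Phi(-w(z)).\tag{10}$$

Let $\epsilon=z_r^3/(12\delta)$ and $\zeta=z_r+\epsilon\le9z_r/8$. Using $\sqrt a-\sqrt\delta=z_r^2/\big(3(\sqrt a+\sqrt\delta)\big)$, we find

$$\begin{aligned}\delta\Big(1-\frac\zeta{3\sqrt\delta}\Big)^3-(a-z_r\sqrt a)&=\frac{\zeta^2-z_r^2}3+z_r(\sqrt a-\sqrt\delta)-\frac{z_r^3}{12\sqrt\delta}-\frac{\zeta^3}{27\sqrt\delta}\\&\ge\frac{z_r^3}{\sqrt\delta}\Big[\frac1{3(1+\sqrt{3/2})}-\frac1{12}-\frac{27}{512}\Big].\end{aligned}$$

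The bracket exceeds $0.149-0.084-0.053>0$, so $w(z_r)\ge z_r+\epsilon$. Since $w'\ge1$, also $w(z)\ge z+\epsilon$.

Finally, $\Phi(-z-\epsilon)\le e^{-z\epsilon}\Phi(-z)$ and $z\epsilon\ge z_r^4/(12\delta)>1/(9\delta)$. Substituting into (10) proves the lemma. ∎

### B.2. Proof of Theorem 4

(i) We may assume $t\ge0$. We have $\hat\sigma^2_{\mathcal V}=\|(I-\Pi)\operatorname{diag}(\sqrt{\omega_i})\mathbf Y\|^2$, so its sublevel sets in $\mathbf Y$ are closed, convex and symmetric.

Anderson's (1955) inequality states that $\mathbb P(\xi+\mathbf y\in S)\le\mathbb P(\xi\in S)$ for every such set $S$, centered Gaussian vector $\xi$ and fixed vector $\mathbf y$. In law, $\mathbf Y$ is the sum of $\operatorname{diag}(\sqrt{v_i})\mathbf Z$ and an independent vector, where $\mathbf Z$ is standard normal. Conditioning on that independent vector gives

$$\mathbb P(\kappa\hat\sigma^2_{\mathcal V}/U\le t)\le\mathbb P(Q\le t),\qquad Q=\|(I-\Pi)D^{1/2}\mathbf Z\|^2,\quad D=\operatorname{diag}(\kappa\omega_iv_i/U).$$

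The conditions on $U$ and $V$ imply

$$\operatorname{Tr}D=\kappa,\qquad\operatorname{Tr}D^2\le\kappa,\qquad\rho:=\operatorname{Tr}(\Pi D)\le r.$$

Hence $\mathbb EQ=\kappa-\rho\ge\nu>0$. The matrix $\Pi D\Pi$ has trace $\rho$ and rank at most $r$, so

$$\tfrac12\operatorname{Var}Q=\|(I-\Pi)D(I-\Pi)\|_F^2\le\|D\|_F^2-\|\Pi D\Pi\|_F^2\le\kappa-\rho^2/r.$$

The identity

$$(\kappa-\rho)^2-(\kappa-r)(\kappa-\rho^2/r)=\kappa(r-\rho)^2/r$$

now shows that $\nu_Q:=2(\mathbb EQ)^2/\operatorname{Var}Q\ge\nu$. In particular, $t/\nu\le1-\sqrt{2/\nu}\le1-\sqrt{2/\nu_Q}$. Theorem 3 and Lemma 9 give

$$\mathbb P(Q\le t)\le\mathbb P\Big(\frac Q{\mathbb EQ}\le\frac t\nu\Big)\le\mathbb P\Big(\frac{\chi^2_{\nu_Q}}{\nu_Q}\le\frac t\nu\Big)\le\mathbb P(\chi^2_\nu\le t).$$

(ii) The event is $\{\kappa\hat\sigma^2_{\mathcal V}/U\le t\}$ with $t=\kappa-z\sqrt{2\kappa}$. It is empty if $t<0$. Otherwise $\kappa\ge2z^2\ge2+3r$, so $\nu=\kappa-r>2$. Moreover,

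$$z\sqrt{2\kappa}-\sqrt{2\nu}\ge(z-1)\sqrt{2\kappa}\ge2z(z-1)\ge\tfrac23(z^2-1)\ge r,$$

which means $t\le\nu-\sqrt{2\nu}$. Apply (i) and Lemma 10.

For sharpness, take $k$ equal weights, $f=0$, $v_i=\sigma^2(X_i)=1$ and $V=1/k$. Then $k\hat\sigma^2_{\mathcal V}\sim\chi^2_{k-r}$. By (9), the inequality fails for $0\le z<z_r$ and large $k$. ∎

### B.3. Proofs of Theorem 1 and the Corollaries

Let Assumption 1 hold and let $\lambda\le\ell\le\sigma^2(\mathbf x)$. We first show that

$$\mathbb P\big(\hat\sigma^2(\mathbf x)\le\ell-B-z\,\tau(\ell)\big)\le\Phi(-z)\qquad\text{for }z\ge\sqrt{5/2}.\tag{11}$$

If $\ell\le B$, the event is empty. Otherwise consider

$$\tilde v_i=\big(\ell+\langle\mathbf a,X_i-\mathbf x\rangle-\tfrac H2\|X_i-\mathbf x\|^2\big)_+ .$$

These numbers satisfy $\tilde v_i\le\sigma^2(X_i)$ whenever $\omega_i>0$, and $\sum_i\omega_i\tilde v_i\ge\ell-B$. Multiply them by a common factor in $(0,1]$ to obtain $v_i$ with $U=\sum_i\omega_iv_i=\ell-B$.

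Both $v_i$ and $U$ are at most $\ell+L\|X_i-\mathbf x\|$. Since $r=1$ and $\Pi_{ii}=\omega_i$, the value $V=\tau^2(\ell)/2$ is admissible in Theorem 4. Part (ii) of that theorem gives (11).

*Proof of Theorem 1.* The first claim is (11) with $\ell=\lambda$. The expansion in the second claim is (9) with $r=1$.

For the unconditional claim, note that the expansion bounds the conditional size below by $\beta+c/\sqrt k$, for some $c>0$ and all large $k$. Under an i.i.d. design, the number $k$ of points in the window is binomial with some mean $\bar k$. By Chebyshev's inequality, $k\in[\bar k/2,2\bar k]$ with probability at least $1-4/\bar k$. For large $\bar k$, the unconditional size is therefore at least

$$\big(\beta+c/\sqrt{2\bar k}\big)\big(1-4/\bar k\big)>\beta.\qquad∎$$

*Proof of Corollary 2.* Put $\ell=\lambda+\Delta$ and $z'=(\Delta+z_{1-\beta}\tau(\lambda))/\tau(\ell)$. The threshold of Algorithm 1 equals $\ell-B-z'\tau(\ell)$. Apply (11) if $z'\ge z_{1-\beta}$, and Theorem 1 otherwise. This bounds the acceptance probability by $\mathbf P$.

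The excess risk is $\Delta+(\hat f(\mathbf x)-f(\mathbf x))^2$ on acceptance and zero otherwise. Write

$$\hat f(\mathbf x)-f(\mathbf x)=\sum_i\omega_if(X_i)-f(\mathbf x)+Z\Big(\sum_i\omega_i^2\sigma^2(X_i)\Big)^{1/2}$$

with $Z$ standard normal. The risk bound follows from $(u+v)^2\le2u^2+2v^2$ and

$$\mathbb E\big[Z^2\,\mathrm I\{\text{accept}\}\big]\le\int_0^\infty\min\{\mathbf P,e^{-u/2}\}\,du=2\mathbf P\log(e/\mathbf P).\qquad∎$$

*Proof of Corollary 5.* Under $H_0$, and when $\lambda>B$, use the numbers $v_i$ constructed above with $\ell=\lambda$. Then $U=\lambda-B$ and $U^2/V=\kappa$. If $\kappa\ge4$ and $\beta\le0.092$, then (3) allows us to take $t=q_\beta(\kappa-1)$ in Theorem 4(i). This proves the level.

Now let $\beta\le\beta^*$ and suppose that Algorithm 1 accepts. Its threshold is then nonnegative, so $\lambda>B$ and $\kappa\ge2z_{1-\beta}^2\ge5$. That threshold equals $(\lambda-B)(\kappa-z_{1-\beta}\sqrt{2\kappa})/\kappa$. By Lemma 10, $\kappa-z_{1-\beta}\sqrt{2\kappa}\le q_\beta(\kappa-1)$, so the chi-square rule accepts as well. ∎
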